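# Random Supports, Adversarial Values: The Spectrum of the Coefficient Matrix in Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard model of sparse coding, each column of an $r\times n$ coefficient matrix is supported on $s$ random rows. We ask what happens to its spectrum when the nonzero values are chosen after the supports are seen. For $n$ proportional to $r$ and $s\ge\log^3r$, we prove that with high probability *every* choice of signs leaves all but $O(s)$ singular values in a slightly enlarged Marchenko–Pastur interval. The endpoints and the order $s$ are both optimal, and the theorem extends to arbitrary bounded values. As a consequence, the least-squares step of alternating minimization in dimension $d$ is stable with $O(r)$ samples, for worst-case values and dictionaries, down to a mean squared error of order $s/d$. No estimator can remove this last term.

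## 1 Introduction

In sparse coding one observes
$$Y=A^*X^*,\qquad A^*\in\mathbb R^{d\times r},\quad X^*\in\mathbb R^{r\times n},$$
where each column of $X^*$ has $s$ nonzero entries in random positions. Alternating minimization repeatedly estimates the coefficients and then refits the dictionary by least squares.

Agarwal, Anandkumar, Jain and Netrapalli [1] analyze this method with the same samples in every round. Their estimates therefore depend on the supports in an uncontrolled way. They handle this with a bound that holds for all matrices $W$ supported inside the support of $X^*$ [1, Lemma 3.2]:
$$\|W\|\le 2\sqrt{sk}\,\|W\|_\infty,\qquad k:=ns/r. \tag{1}$$
Here $k$ is the average number of samples that use an atom.

Taking all values equal to one attains the order of (1). Independent random signs behave very differently: for $n\ge r$ their singular values fill the interval $[\sqrt k-\sqrt s,\sqrt k+\sqrt s]$. This suggests a question about the rest of the spectrum.

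> *How many singular values can be pushed out of this interval by choosing the values after seeing the supports?*

The small singular values matter most, since they are the directions in which least squares fails. A plain union bound over the $2^{ns}$ sign patterns cannot answer the question. For fixed signs, $t$ empty rows already occur with probability $e^{-O(ts)}$, which exceeds $2^{-ns}$ until $t$ is proportional to $r$.

### 1.1 Summary of Results

The answer is $\Theta(s)$, however large $r$ is.

- Theorem 3.1 shows that every matrix on the random support obeys the sharp bounds for independent random values, outside $O(s)$ directions.
- Theorem 3.2 shows that order $s$ directions can be lost. If the magnitudes may vary slightly, these directions can be put exactly in the kernel.
- Corollary 3.1 treats the dictionary update. An entrywise coefficient error $\beta\le1/2$ produces a mean squared atom error $O(\beta^2r/n+s/d)$. The second term is unavoidable.

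### 1.2 Related Work

**Alternating minimization:** The lower bound on singular values in [1] concerns independent values and their perturbations of size $O(1/s)$. The analyses in [2, 9, 16] use random values and fresh samples in each round. Awasthi and Vijayaraghavan [3] study the complementary model, with arbitrary supports and random values.

**Random values and good signings:** The interval above is that of Bai and Yin [4]. Sharp versions for sparse matrices with independent values appear in [5, 8, 12]. Bilu and Linial [7] and Marcus, Spielman and Srivastava [15] show that *some* signing has small norm. Our statement concerns all signings at once.

**Worst-case values:** The closest results we know concern rank. For bounded $s$, the rank of a random pattern is known up to $o(r)$ [10, 11], and [11] allows adversarial values. The design-matrix bound of Dvir, Saraf and Wigderson [13, Theorem 1.3] allows arbitrary nonzero values, but permits a corank proportional to $r$ when $n=O(r)$. For magnitudes in $[1,M]$ and $n\ge(1+\epsilon)M^2r$, we obtain corank $O(s)$ and bound the remaining singular values.

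**Techniques:** We control an inverse matrix through a potential, an idea from the barrier method of Batson, Spielman and Srivastava [6]. The matrix is a variant of the Bethe Hessian [17], and our counting argument is in the spirit of sample compression. The new ingredients are a barrier step that works for any value placed on most edges, and an order of exposure that makes the other edges negligible.

**Notation:** $W^p$ and $W_j$ denote rows and columns, and $D_W=\operatorname{diag}(\|W^p\|^2)$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and largest-entry norms. As in [1], $\operatorname{dist}$ is the sine of the angle between two vectors; it is $1$ if one of them is zero. Constants $C$ may depend on parameters described as fixed, but never on $r,n,s,d$. "With high probability" means with probability at least $1-Cr^{-11}$.

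## 2 Algorithm

A coefficient matrix with adversarial values may be singular. We therefore add a convex constraint to the usual update $YX^+$.

> **Algorithm 1** (least-squares step)
>
> **Input:** samples $Y$, coefficient estimate $X$, parameter $\mu_1$.
>
> 1. Compute $\widehat A\in\arg\min\{\|Y-AX\|_F:\ \|A\|\le2\mu_1\sqrt{r/d}\}$.
> 2. Normalize the nonzero columns of $\widehat A$.

The second step does not affect $\operatorname{dist}$, so we ignore it in the analysis.

## 3 Main results and their proofs

### 3.1 Assumptions

**(A1) Random supports:** The sets $S_1,\dots,S_n$ are independent uniform $s$-subsets of $[r]$. We write $\Omega=\{(p,j):p\in S_j\}$.

**(A2) Dimensions:** We have $\log^3r\le s\le r/2$ and $n\le\alpha r$, where $\alpha\ge1$ is fixed.

Nothing is assumed about how the values are chosen.

### 3.2 Guarantees for the Spectrum

**Theorem 3.1 (Few outliers).** *Fix $\epsilon>0$. Under (A1) and (A2), the following holds with high probability. For every real matrix $W$ supported in $\Omega$, there is a subspace $\mathcal V\subseteq\mathbb R^r$ of codimension at most $C(\alpha,\epsilon)s$ such that*
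$$\Big|\,\|W^\top v\|-\|D_W^{1/2}v\|\,\Big|\le\Big(\max_j\|W_j\|+\epsilon\sqrt s\,\|W\|_\infty\Big)\|v\|\qquad\text{for all }v\in\mathcal V.$$

**Remarks:** When $n\ge r$, every row of $\Omega$ has $(1+o(1))k$ entries with high probability. So for every signing of $\Omega$, all but $O(s)$ singular values lie in
$$[\sqrt k-(1+2\epsilon)\sqrt s,\ \sqrt k+(1+2\epsilon)\sqrt s].$$
The Marchenko–Pastur law for random signs shows that neither endpoint can be improved. The next theorem shows the same for the order of the number of exceptions.

**Theorem 3.2 (Order $s$ is necessary).** *Let $S_1,\dots,S_n$ be any $s$-subsets of $[r]$, with $n\ge r$.*

*(a) For each integer $1\le t\le s$, some signing of $\Omega$ has at least $t/2$ singular values that are at most $2\sqrt{kt/s}$.*

*(b) Fix $M>1$. There is $c>0$ such that, if $s$ is large and $n\le e^{cs}$, some matrix $X$ with support $\Omega$ and nonzero magnitudes in $[1,M]$ has rank at most $r-\lfloor cs\rfloor$.*

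*(c) If also $Cs\log r\le d\le r$, then $X$ in (b) can be chosen together with dictionaries $A,A'$ such that $AX=A'X$ and*
$$\operatorname{dist}(A_p,A'_p)^2\ge2\lfloor cs\rfloor/d\qquad\text{for every }p.$$
*Both dictionaries have unit columns, RIP constant $\delta_{2s}<0.1$, and spectral norm $O(\sqrt{r/d})$.*

### 3.3 Using the Spectrum for Dictionary Estimation

**Corollary 3.1 (Uniform least-squares bound).** *Fix $M\ge1$ and $\epsilon>0$. Assume (A1), (A2) and $n\ge(1+\epsilon)M^2r$. With high probability, the bound below holds simultaneously for*

- *every $A^*$ with unit columns and $\|A^*\|\le\mu_1\sqrt{r/d}$;*
- *every $X$ with support $\Omega$ and nonzero magnitudes in $[1,M]$;*
- *every $X^*$ supported in $\Omega$ with $\beta:=\|X-X^*\|_\infty\le1/2$.*

*Given $Y=A^*X^*$ and $X$, Algorithm 1 returns $\widehat A$ with*
$$\frac1r\sum_p\operatorname{dist}(\widehat A_p,A^*_p)^2\le C(M,\epsilon)\,\frac rn\,\beta^2+C(M,\epsilon,\alpha)\,\mu_1^2\,\frac sd.$$

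The corresponding step in [1, Lemma 3.3] requires independent values, $\beta=O(1/s)$ and $n\gtrsim r^2\log r$. In return it controls every atom and has no error floor. For adversarial values and $M>1$, Theorem 3.2(c) shows that the floor $s/d$ is present even when $X^*$ is known exactly. Theorem 3.2 and the corollary are proved in Appendix B.

### 3.4 Overview of Proof

View $\Omega$ as a bipartite graph on $N=r+n$ vertices, the atoms and the samples. With high probability all degrees are at most $2\alpha s$, and we work on this event. Put $\xi=s^{-1/2}$. Call a matrix *admissible* if it is supported in $\Omega$ and its entries have magnitude at most $\xi$.

The first lemma says that the right side of (1) bounds the Euclidean norm of all large deviations together.

**Lemma 3.1 (Total size of outliers).** *There is $C_0=C_0(\alpha)$ such that, with high probability, every admissible $W$ satisfies*
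$$\sum_l(\sigma_l(W)-C_0)_+^2\le4k.$$

For the remaining lemmas we assume that $r/s$ exceeds any constant we need. Otherwise Theorem 3.1 holds with $\mathcal V=\{0\}$.

To obtain sharp constants, we build the matrix one edge at a time. Fix a *mode* $\pm$, a number $g>0$, a slack $\eta\in(0,1]$ and an integer $q\ge1$. Set $g_i=g$ for atoms and $g_i=\pm g$ for samples. Mode $+$ gives the upper bound and mode $-$ the lower bound.

A *marked edge* $e=\{a,b\}$ is an atom–sample pair with a weight $w_e\in\{i\xi/q:i\in\mathbb Z,\ |i|\le q\}$ and an integer level $1\le\ell_e\le\sqrt s$. Let $\Delta_e$ be the $N\times N$ matrix whose only nonzero block, on the coordinates $(a,b)$, is
$$\begin{pmatrix}g_bw_e^2+\eta\ell_e\xi^2&-w_e\\-w_e&g_aw_e^2+\eta\ell_e\xi^2\end{pmatrix}. \tag{2}$$
For a set $E$ of marked edges on distinct pairs, put
$$P_E=\operatorname{diag}(1/g_i)+\sum_{e\in E}\Delta_e.$$
The diagonal terms in (2) offset the second-order effect of the edge on the inverse.

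We use three further definitions.

- The set $E$ is *legal* if its degrees are at most $2\alpha s$ and $\sum_{e\in E}\ell_e\le Ns$. In mode $-$, we also require every diagonal sample entry of $P_E$ to be at most $-\eta$. Subsets of legal sets are legal.
- A *repair* of $E$ in mode $+$ is a matrix $B\succeq0$ with $P_E+B\succ0$. In mode $-$, it is a matrix $B\succeq0$, supported on the atom block, such that eliminating the sample block of $P_E+B$ leaves a positive definite Schur complement.
- A *list* is a sequence of edge-disjoint nonempty stars $T_1,T_2,\dots$ of marked edges whose union is legal. Each star $T_i$ has a designated center, and its edges share one level $\ell_i$.

**Lemma 3.2 (Selecting edges).** *There is $C_1=C_1(\alpha,g,\eta,q)$ with the following property. Let $2C_1s\le m\le N$. With high probability, every list with union $E\subseteq\Omega$ admits a random subset $F\subseteq E$ such that $E\setminus F$ always has a repair of trace at most $m$ and, for every $h$,*
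$$\sum_{i\le h}\log\Big(\frac{m\ell_i^2}{C_1s}\Big)\,\mathbb E|F\cap T_i|\le\sum_{i\le h}\Big(|T_i|\log\frac{C_1s}{|T_i|}+14\log N\Big). \tag{3}$$

Inequality (3) holds for every prefix of every list. Given a supposed space of outliers, we may therefore list its most important edges first. We then use *summation by parts*: if all partial sums of $(u_i)$ are nonpositive and $x_1\ge x_2\ge\dots\ge0$, then $\sum_ix_iu_i\le0$.

One application of Lemma 3.2, with varying levels, gives the next two lemmas. A second application, with all levels equal to one, gives the theorem.

**Lemma 3.3 (Sparse edge sets).** *Fix $\delta\in(0,1)$. There are constants $L,C$ such that, with high probability,*
$$\xi\sum_{\{a,b\}\in F}|G_{ab}|\le\delta+\frac Ls\sum_i\Big(G_{ii}+\frac1N\Big)\deg_F(i)$$
*for every $F\subseteq\Omega$ and every $N\times N$ matrix $G\succeq0$ with $\operatorname{tr}G\le1$ and $\|G\|\le1/(Cs)$.*

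**Lemma 3.4 (Deleting edges).** *Fix $\delta\in(0,1)$. There are constants $\theta>0$ and $C$ for which the following holds with high probability. Let $V\in\mathbb R^{r\times t}$ have orthonormal columns, with $t\ge Cs$. Then there is a probability vector $\nu$ on the vertices such that*
$$\|Z^\top V\|_F^2+\operatorname{tr}(V^\top D_ZV)\le\delta t$$
*for every admissible $Z$ supported in a set $F\subseteq\Omega$ with $\sum_i\nu_i\deg_F(i)\le\theta s$.*

### 3.5 Detailed Proof of Theorem 3.1

By scaling we may assume that $W$ is admissible. Suppose first that its entries are multiples of $\xi/q$. For a unit vector $v$, write
$$y=\|W^\top v\|,\qquad \rho=\|D_W^{1/2}v\|\le\sqrt{2\alpha},\qquad \kappa=\max_j\|W_j\|\le1.$$

**Claim.** *Fix a mode and $\tau,\gamma>0$. With high probability, for every such $W$,*
$$f_W(v):=\pm(y^2-\rho^2-\kappa^2)-\rho^2\kappa^2/\tau-\tau\le\gamma \tag{4}$$
*on the unit vectors of a subspace of codimension at most $Cs$. In mode $-$, we assume here that $\tau\ge\kappa^2+\gamma$.*

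*Proof of the claim.* Put $g=\tau^{-1/2}$. We choose constants in the following order: $\eta$ and $\delta$ small, then $\theta$ from Lemma 3.4, then $m/s$ large, and finally $t/s$ large, with $t>2m/\eta$.

The function $f_W$ is the restriction of a quadratic form to the sphere. If the claim fails, then $f_W>\gamma$ on the unit vectors of some $t$-dimensional space. Let $V$ be an orthonormal basis of this space, and take $\nu$ from Lemma 3.4.

Mark every edge of $\Omega$ with its entry in $W$ and with level $1$. This set is legal. Indeed, in mode $-$ its sample entries are at most
$$-1/g+g\kappa^2+\eta\le-g\gamma+\eta\le-\eta.$$
Number the vertices by decreasing $\nu_i$. Let $T_i$ consist of the edges from vertex $i$ to later vertices, omitting empty stars from the list. Since $x\log(C_1s/x)\le C_1s$ and $14\log N\le s$, inequality (3) gives
$$\sum_{i\le h}\mathbb E|F\cap T_i|\le\frac{(C_1+1)sh}{\log(m/(C_1s))}\le\frac{\theta sh}2.$$
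Summation by parts yields $\mathbb E\sum_i\nu_i|F\cap T_i|\le\theta s/2$. The center of each edge is its heavier endpoint. Hence some outcome $F$ satisfies $\sum_i\nu_i\deg_F(i)\le\theta s$.

Write $W=W'+Z$, where $Z$ is the restriction of $W$ to $F$. Define $y',\rho'$ from $W'$, and keep the same $\kappa$. Let $B$ be the repair of $\Omega\setminus F$. It has at most $m/\eta$ eigenvalues above $\eta$.

In mode $+$, the matrix $P_{\Omega\setminus F}+\eta I$ therefore has at most $m/\eta$ negative eigenvalues. The same holds for the larger matrix
$$\begin{pmatrix}(1/g+3\alpha\eta)I+gD_{W'}&-W'\\-W'^\top&(1/g+g\kappa^2+2\eta)I\end{pmatrix}.$$
Its Schur complement gives a subspace of codimension at most $m/\eta$ on which
$$y'^2\le(1/g+g\kappa^2+2\eta)(1/g+g\rho'^2+3\alpha\eta).$$

In mode $-$, restrict the positive Schur complement to the subspace where $B\preceq\eta I$. This gives
$$y'^2\ge(1/g-g\kappa^2-\eta)(g\rho'^2-1/g-3\alpha\eta).$$

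In both modes, expanding the product and taking $\eta$ small shows that $f_{W'}\le\gamma/2$ on a subspace of codimension at most $m/\eta$.

By Lemma 3.4, the range of $V$ has a subspace of dimension at least $t/2$ whose unit vectors satisfy $\|Z^\top v\|^2+v^\top D_Zv\le2\delta$. Since $t/2>m/\eta$, some unit vector lies in both subspaces. For this vector,
$$f_W(v)>\gamma,\qquad f_{W'}(v)\le\gamma/2,\qquad |y-y'|\le\sqrt{2\delta},\qquad |\rho^2-\rho'^2|\le2\delta.$$
The first inequality bounds $y$ in mode $-$, and the second bounds $y'$ in mode $+$. Thus $|f_W(v)-f_{W'}(v)|\le C(\alpha,\tau,\gamma)\sqrt\delta$, a contradiction for small $\delta$. This proves the claim.

Apply the claim for every positive multiple $\tau$ of $\gamma$ up to $\sqrt{2\alpha}+2\gamma$, in each applicable mode, and intersect the subspaces. Given a unit vector in the intersection, choose $\tau\in[\rho\kappa+\gamma,\rho\kappa+2\gamma]$. Mode $+$ gives $y^2\le(\rho+\kappa)^2+3\gamma$. If $\rho\ge\kappa$, mode $-$ also applies and gives $y^2\ge(\rho-\kappa)^2-3\gamma$. In every case,
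$$|y-\rho|\le\kappa+\sqrt{3\gamma}.$$

For a general admissible $W$, round each entry toward zero to a multiple of $\xi/q$. This does not increase $\kappa$, and it changes $\rho$ by at most $\sqrt{2\alpha}/q$. Apply Lemma 3.1 to $q$ times the rounding error. It shows that $y$ changes by at most $(C_0+1)/q$ on a subspace of codimension at most $4k\le4\alpha s$. Taking $q$ large and $\gamma$ small completes the proof. ∎

## 4 Conclusions

Random supports alone confine all but $O(s)$ singular values to the range expected of random values. For dictionary learning, the exceptional directions explain both why least squares tolerates adversarial values and why such values can prevent exact recovery.

We have not optimized the constant $C(\alpha,\epsilon)$, and our proof makes it large. Its true dependence on $\epsilon$ remains open, as does the range $s<\log^3r$.

## References

1. A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. arXiv:1310.7991.
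2. S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT, 2015.
3. P. Awasthi, A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. FOCS, 2018.
4. Z. Bai, Y. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 1993.
5. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
6. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
7. Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
8. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.
9. N. Chatterji, P. Bartlett. Alternating minimization for dictionary learning: local convergence guarantees. arXiv:1711.03634.
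10. A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich, M. Rolvien. The rank of sparse random matrices. arXiv:1906.05757.
11. C. Cooper, A. Frieze, W. Pegden. A note on the rank of a sparse random matrix. arXiv:1911.09597.
12. I. Dumitriu, Y. Zhu. Extreme singular values of inhomogeneous sparse random rectangular matrices. arXiv:2209.12271.
13. Z. Dvir, S. Saraf, A. Wigderson. Improved rank bounds for design matrices and a new proof of Kelly's theorem. arXiv:1211.0330.
14. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
15. A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.
16. S. Ruetz, K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768.
17. A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. NIPS, 2014.
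18. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## A Proofs for the spectral bound

### A.1 Proofs of main lemmas

**Proof of Lemma 3.1.** Let $\chi_{pj}$ be independent Bernoulli variables with mean $\pi=2s/r$. With high probability each column has at least $s$ ones. Choosing $s$ of them uniformly couples $\Omega$ inside $\{\chi=1\}$. Set
$$T=\sup_{\|Z\|_*\le1}\Big|\sum_{p,j}(\chi_{pj}-\pi)|Z_{pj}|\Big|.$$
Let $\widetilde\chi$ be $\chi$ with independent random signs. Symmetrization and the contraction principle [14, Theorem 4.12], applied to the absolute value, give $\mathbb ET^s\le4^s\,\mathbb E\|\widetilde\chi\|^s$.

The entries of $\widetilde\chi$ are independent, symmetric and bounded by one, and its row and column variances sum to at most $2\alpha s$. So [5, Corollary 3.12] gives
$$\mathbb P\big(\|\widetilde\chi\|\ge3\sqrt{2\alpha s}+u\big)\le Ne^{-cu^2}.$$
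Integrating this tail and using Markov's inequality, we get $T\le C_0\sqrt s$ with probability at least $1-e^{-s}$. On this event, every admissible $W$ and every $Z$ satisfy
$$\langle W,Z\rangle\le\xi T\|Z\|_*+\xi\pi\sqrt{rn}\,\|Z\|_F\le C_0\|Z\|_*+2\sqrt k\,\|Z\|_F.$$
Choose $Z$ with the singular vectors of $W$ and singular values $z_l=(\sigma_l(W)-C_0)_+$. The inequality becomes $\|z\|^2\le2\sqrt k\,\|z\|$. ∎

**Proof of Lemma 3.2.** We use the potential $\Psi$ and the forbidden sets of Lemma A.1 below. Enlarge the constant $C_1$ of that lemma so that $C_1\ge12eq\alpha$, and put $c(\ell)=\log(m\ell^2/(C_1s))$.

The following procedure is defined for any list, whether or not it lies in $\Omega$. Process the stars in their given order, and the edges within each star in uniformly random order. Reject an edge if its leaf is forbidden for the currently accepted set, its center and its level. Otherwise accept it. Let $F$ be the rejected set.

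By Lemma A.1 and induction, the accepted set always satisfies
$$\Psi\le\frac\eta4+\frac{\eta}{4Ns}\sum_e\ell_e\le\frac\eta2.$$
In particular it has a repair of trace at most $m$.

Put $\Xi=\sum_{e\in F}c(\ell_e)$. Fix the centers, sizes $b_i$ and levels of $h$ stars, and sum $e^\Xi$ over all legal ordered choices of leaves and weights. At each step the forbidden set is determined by the earlier choices, and it has size at most $Ne^{-c(\ell)}$. Each step therefore multiplies the sum by at most $(2q+1)\cdot2N\le6qN$.

Each list has $\prod_ib_i!$ internal orders, and it lies in $\Omega$ with probability at most $(s/r)^{\sum b_i}$. Since $N\le2\alpha r$, summing over lists with the fixed centers, sizes and levels gives
$$\mathbb E_\Omega\sum_{\text{lists in }\Omega}\mathbb E_{\rm order}\,e^\Xi\le\prod_i\frac{(6qNs/r)^{b_i}}{b_i!}\le\prod_i\Big(\frac{C_1s}{b_i}\Big)^{b_i}.$$
There are at most $N^{3h}$ choices of centers, sizes and levels. By Markov's inequality, outside an event of probability $\sum_{h\ge1}N^{-11h}$, every list in $\Omega$ satisfies
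$$\mathbb E_{\rm order}\,e^\Xi\le\prod_iN^{14}(C_1s/b_i)^{b_i}.$$
Jensen's inequality now gives (3) for the full list. A prefix is itself a list, on which the procedure runs identically. So (3) holds for every $h$. ∎

**Proof of Lemma 3.3.** Use mode $+$, with
$$\eta=q=1,\qquad g=100/\delta,\qquad L=2(g+1),\qquad\theta=\delta/(100L).$$
Put $\nu_i=G_{ii}+1/N$, so that $\sum_i\nu_i\le2$. For each edge $e=\{a,b\}$ of $\Omega$, choose its center $a$ so that $\nu_a\ge\nu_b$. Call $e$ *large* if $|G_{ab}|\ge L\xi\nu_a$. The other edges of $F$ are covered by the second term in the lemma. It remains to show that all large edges together contribute at most $\delta$.

For a large edge, let $\ell_e$ be the largest power of two with $|G_{ab}|\ge\ell_eL\xi\nu_a$. Since $|G_{ab}|\le\nu_a$, we have $\ell_e\le\sqrt s$. Define the *mass* of the edge by $x_e=L\ell_e\xi^2\nu_a$. Then
$$x_e\le\xi|G_{ab}|<2x_e.$$
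Group the large edges into stars by center and level. Discard each star of level $\ell$ that has fewer than $\theta s\ell^{-4/3}$ edges. The discarded mass is at most
$$2L\theta\sum_{i\ge0}2^{-i/3}\le\delta/10.$$
It suffices to show that the remaining mass is at most $\delta/4$.

Suppose it is larger. A single star has mass at most $2\alpha\sqrt s\,\nu_a\le1$, so some subfamily has total mass $x\in(\delta/4,2]$. Give its edges the weights $\xi\operatorname{sign}G_{ab}$. Its union $E$ is legal, because $\sum_E\ell_e\le Nsx/L\le Ns$.

Every remaining star has at least $\theta s^{1/3}\ge\theta\log r$ edges. Its term on the right of (3), divided by its size, is therefore at most
$$\tfrac43\log\ell+\log(C_1/\theta)+28/\theta.$$
This is at most $\frac23c(\ell)$ once $m/s$ is a large enough constant. List the stars by decreasing $x_e/c(\ell_e)$, which is constant on each star. By (3) and summation by parts, the expected mass of the rejected set $F'$ is at most $2x/3$. Hence some accepted set $E\setminus F'$ has mass at least $x/3>\delta/12$.

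On the other hand, each edge satisfies
$$\langle\Delta_e,G\rangle\le-2\xi|G_{ab}|+2(g+\ell_e)\xi^2\nu_a\le-x_e.$$
Take $C$ so large that $m\|G\|\le\delta/100$. For the repair $B$ of the accepted set we obtain
$$0\le\langle P_{E\setminus F'}+B,G\rangle\le\frac\delta{100}+\frac\delta{100}-\frac\delta{12}<0,$$
a contradiction. ∎

**Proof of Lemma 3.4.** Let $Z$ be admissible. The singular values of $Z^\top V$ are at most those of $Z$. For $t\ge s$, Lemma 3.1 therefore gives
$$\|Z^\top V\|_F^2\le(2C_0^2+8\alpha)t,\qquad\|Z^\top V\|_F^2\le2C_0\|Z^\top V\|_*+16\alpha s. \tag{5}$$
The second bound follows by treating the singular values below and above $2C_0$ separately.

For atoms $p$ and samples $j$, define
$$\omega_p=\frac{\|V^p\|^2}t+\frac1N,\qquad\omega_j=\frac1t\max\big\{\|V^\top w\|^2:\operatorname{supp}w\subseteq S_j,\ \|w\|_\infty\le\xi\big\}.$$
The maximizing vectors form an admissible matrix. So (5) gives $\sum_i\omega_i\le C_*:=2+2C_0^2+8\alpha$. Let $\nu$ be $\omega$ normalized to have sum one. Put $\theta=\beta^2/C_*$, where $\beta\in(0,1)$ will be small. The hypothesis on $F$ then implies
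$$\sum_i\omega_i\deg_F(i)\le\beta^2s.$$

It follows that $\operatorname{tr}(V^\top D_ZV)\le\beta^2t$. It also follows that the columns with $\deg_F(j)>\beta s$ contribute at most $\beta t$ to $\|Z^\top V\|_F^2$. Remove these columns from $Z$ and $F$, obtaining $Z'$ and $F'$.

Choose $U\in\mathbb R^{n\times t}$ with $\|U\|\le1$ and $\|Z'^\top V\|_*=\langle Z',VU^\top\rangle$. The matrix
$$G=\frac1{2t}\begin{pmatrix}V\\U\end{pmatrix}\begin{pmatrix}V\\U\end{pmatrix}^{\!\top}$$
has $\operatorname{tr}G\le1$ and $\|G\|\le1/t$. Apply Lemma 3.3 to $G$ and $F'$, with parameter $\delta'$. This gives
$$\|Z'^\top V\|_*\le2t\big(\delta'+L(\beta^2+2\beta)\big).$$
Insert this into the second bound in (5). Choosing $\delta'$ small, then $\beta$ small, and then $t/s$ large proves the lemma. ∎

### A.2 Main Technical Lemma

In this section constants depend only on $\alpha,g,\eta$, and in particular not on $m$. Put
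$$\zeta=\frac{\eta}{4(3+g+1/\eta)},\qquad\lambda=\frac{\log N}\zeta.$$
By (A2), $\lambda\xi\to0$ as $r\to\infty$.

For a repair $B$ of a legal set $E$, write $R=(P_E+B)^{-1}$. In either mode $R\succeq-\eta^{-1}I$; in mode $-$ this follows from block inversion. Define
$$\Phi(R)=\frac1\lambda\log\Big(N^2+\sum_ie^{\lambda(R_{ii}-g_i)}\Big)+\frac\zeta N\operatorname{tr}(R+\eta^{-1}I),$$
$$\Psi(E)=\inf_{\text{repairs }B}\Big\{\Phi(R)+\frac{\operatorname{tr}B}m\Big\}.$$
All three terms are nonnegative. On a sublevel set both $B$ and $R$ are bounded, so the infimum is attained. Taking $B=0$ shows that $\Psi(\emptyset)\le\eta/4$.

**Lemma A.1 (Adding one edge).** *Let $m\le N$, and let $E$ be legal with $\Psi(E)\le\eta/2$. For each vertex $a$ and level $\ell$ there is a set of at most $C_1Ns/(m\ell^2)$ forbidden vertices with the following property. Suppose $b$ is not forbidden, $e=\{a,b\}$ has level $\ell$ and any weight, and $E\cup\{e\}$ is legal. Then*
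$$\Psi(E\cup\{e\})\le\Psi(E)+\frac{\eta\ell}{4Ns}.$$

**Proof.** Fix a minimizing repair $B$. The bound on $\Psi$ gives $R_{ii}\le g_i+\eta/2$ for all $i$. Since $R+\eta^{-1}I\succeq0$, all entries of $R$ are bounded by a constant. The gradient of $\Phi$ is the diagonal matrix $\Lambda$ with entries
$$\Lambda_i=\frac{e^{\lambda(R_{ii}-g_i)}}{N^2+\sum_le^{\lambda(R_{ll}-g_l)}}+\frac\zeta N.$$
Put $K=R\Lambda R$.

*Step 1: we show that*
$$\|K\|\le C/m,\qquad\|R\|^2\le CN/m. \tag{6}$$
The second bound follows from the first, because $\Lambda\succeq(\zeta/N)I$.

Increasing $B$ in the direction $vv^\top$ changes the objective at the rate $\|v\|^2/m-v^\top Kv$, which must be nonnegative. In mode $+$ every $v$ is allowed, and (6) follows.

In mode $-$ we obtain only $\|K_{11}\|\le1/m$, where $K_{11}$ is the atom block. Write
$$P_E+B=\begin{pmatrix}P_1&-W\\-W^\top&P_2\end{pmatrix}.$$
Here $P_1\succeq-2\alpha gI$, and $P_2$ is diagonal with entries in $[-1/g,-\eta]$. If $Rf=(v,u)$, then
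$$\langle(v,-u),f\rangle=v^\top P_1v-u^\top P_2u\ge\eta\|u\|^2-2\alpha g\|v\|^2.$$
Thus $\|Rf\|^2\le C(\|v\|^2+\|f\|^2)$. Taking $f=\Lambda^{1/2}z$ for unit vectors $z$ gives
$$\|K\|\le C(1/m+\|\Lambda\|).$$

It remains to bound each $\Lambda_i$. If $R_{ii}\le g_i+\zeta$, then $\Lambda_i\le2/N\le2/m$. Otherwise let $v$ be the atom part of column $i$ of $R$. We have $\Lambda_i\|v\|^2\le\|K_{11}\|\le1/m$, so it suffices to bound $\|v\|$ below by a constant.

If $i$ is an atom, then $\|v\|\ge R_{ii}\ge g$. If $i$ is a sample, let $p_i$ be its entry in $P_2$. Then $-\langle W_i,v\rangle+p_iR_{ii}=1$ and $1/p_i\le g_i$. Consequently
$$\sqrt{2\alpha}\,\|v\|\ge|\langle W_i,v\rangle|=|p_i|(R_{ii}-1/p_i)\ge\eta\zeta.$$
This proves (6).

*Step 2: we add the edge and keep $B$.* Let $\Gamma$ be the block (2), and let $Q$ be the corresponding $2\times2$ block of $R$. Since $\ell\xi\le1$, we have $\|\Gamma\|=O(\xi)$. So $I+xQ\Gamma$ is invertible for $0\le x\le1$, and $P_E+B+x\Delta_e$ has constant inertia. Because $E\cup\{e\}$ is legal, $B$ remains a repair.

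Let $R'$ be the new inverse. The Woodbury identity gives
$$\phi_i:=R'_{ii}-R_{ii}=-\Theta_{11}R_{ia}^2-\Theta_{22}R_{ib}^2-2\Theta_{12}R_{ia}R_{ib},$$
where
$$\Theta=\Gamma(I+Q\Gamma)^{-1}=\Gamma-\Gamma Q\Gamma+O(\xi^3).$$
In particular,
$$\Theta_{11}=w_e^2(g_b-R_{bb})+\eta\ell\xi^2+O(\ell\xi^3),$$
and symmetrically for $\Theta_{22}$. Using $R_{ii}\le g_i+\eta/2$, we get
$$\eta\ell\xi^2/3\le\Theta_{11},\Theta_{22}\le C\xi,\qquad|\Theta_{12}|\le2\xi.$$
It follows that $\lambda|\phi_i|\le1$ and
$$\phi_i^2\le C\xi\big(\Theta_{11}R_{ia}^2+\Theta_{22}R_{ib}^2\big)+32\xi^2R_{ia}^2R_{ib}^2.$$

Set $J_{ab}=\sum_i\Lambda_iR_{ia}^2R_{ib}^2$. We use $e^x\le1+x+x^2$ for $|x|\le1$, then $\log(1+x)\le x$, and finally $C\lambda\xi\le1/4$. These give
$$\Phi(R')-\Phi(R)\le\sum_i\Lambda_i(\phi_i+\lambda\phi_i^2)\le-\frac{\eta\ell\xi^2}4K_{aa}+4\xi|K_{ab}|+32\lambda\xi^2J_{ab}. \tag{7}$$

*Step 3: we define the forbidden set.* Forbid $b$ if
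$$K_{ab}^2>\frac{\eta^2\ell^2K_{aa}}{128Ns}\qquad\text{or}\qquad J_{ab}>\frac{\eta\ell K_{aa}}{256\lambda}.$$
Neither condition involves the weight of $e$. If neither holds, then
$$4\xi|K_{ab}|\le\frac{\eta\ell\xi^2}8K_{aa}+\frac{\eta\ell}{4Ns},\qquad32\lambda\xi^2J_{ab}\le\frac{\eta\ell\xi^2}8K_{aa},$$
where the first bound uses the arithmetic–geometric mean inequality. Then (7) gives the required increment.

Finally, $\sum_bK_{ab}^2\le\|K\|K_{aa}$ and $\sum_bJ_{ab}\le\|R\|^2K_{aa}$. By (6), the number of forbidden vertices is at most
$$\frac{CNs}{m\ell^2}+\frac{C\lambda N}{m\ell}.$$
Since $\lambda\ell\le s$, this proves the lemma. ∎

## B Proofs of the lower bounds and the corollary

**Proof of Theorem 3.2.** (a) Partition $[r]$ into $t$ groups, each of size at least $r/(2t)$. In each column, choose signs whose sum over every group lies in $\{0,\pm1\}$. Let the columns of $V$ be the normalized indicators of the groups. Then $\|W^\top V\|_F^2\le2nt^2/r$. Hence $\|W^\top v\|^2\le(4nt/r)\|v\|^2$ on a subspace of dimension at least $t/2$, and $4nt/r=4kt/s$.

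(b) Let $V$ be a $t\times r$ matrix of independent signs, with $t=\lfloor cs\rfloor$. For a unit vector $u$, the variables $|\langle u,V_p\rangle|$ are independent and nonnegative. They have second moment one and, by Khintchine's inequality, mean at least $1/\sqrt2$. The lower-tail inequality for sums of nonnegative variables gives
$$\mathbb P\big(\|V_{S_j}^\top u\|_1\le s/2\big)\le e^{-s/50}.$$
Also $\|V_{S_j}\|\le C\sqrt s$ except with probability $e^{-s}$ [18]. Take a net of constant mesh on the sphere and a union bound over $j$. For small $c$ and large $s$, with probability at least $3/4$,
$$\|V_{S_j}^\top u\|_1\ge s/4\qquad\text{for all }j\text{ and all unit }u.$$

In particular $V$ has rank $t$. Put $\delta=(M-1)/(M+1)$. By duality, $V_{S_j}[-\delta,\delta]^s$ contains the ball of radius $\delta s/4$. By averaging, some sign vector $\sigma$ has $\|V_{S_j}\sigma\|\le\sqrt{st}$, which is at most $\delta s/4$ for small $c$. Choose $x\in[-\delta,\delta]^s$ with $V_{S_j}x=V_{S_j}\sigma$. Let column $j$ of $X$ equal $(\sigma-x)/(1-\delta)$ on $S_j$. Its magnitudes lie in $[1,M]$, and $VX=0$.

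(c) Extend $V$ to a $d\times r$ matrix of independent signs, and divide by $\sqrt d$ to obtain $A$. With probability at least $3/4$, it has the stated RIP and norm bounds [18]. Obtain $A'$ by negating the first $t$ rows. The two matrices have the same Gram matrix, and $AX=A'X$. Finally, $\langle A_p,A'_p\rangle=1-2t/d$, which gives $\operatorname{dist}(A_p,A'_p)^2\ge2t/d$. ∎

**Proof of Corollary 3.1.** Here $k\ge s$, and with high probability all row degrees are $(1+o(1))k$. Let $W$ be supported in $\Omega$ with $\|W\|_\infty\le1$, and put $Q(W)=WW^\top-D_W$. By Theorem 3.1 with $\epsilon=1$, the compression of $Q(W)$ to a subspace of codimension $O(s)$ has norm at most $10\sqrt{sk}$. By Lemma 3.1, the largest $O(s)$ singular values of $Q(W)$ sum to $O(s^2)$. Thus $Q(W)$ belongs to the symmetric convex set
$$\mathcal C=\{Z_0+Z_1:\ \|Z_0\|\le10\sqrt{sk},\ \|Z_1\|_*\le Cs^2\}.$$

Let $W_1,W_2$ be two such matrices, and suppose that $Z=W_1W_2^\top$ has zero diagonal. For a uniformly random diagonal sign matrix $\Sigma$, we have $\mathbb E\,\Sigma Z^\top\Sigma=0$. Therefore
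$$Z=2\,\mathbb E\,\Sigma\Big[Q\Big(\frac{\Sigma W_1+W_2}2\Big)-Q\Big(\frac{\Sigma W_1-W_2}2\Big)\Big]\in4\mathcal C. \tag{8}$$

Write $X^*=\Gamma X+\Delta$, where $\Gamma$ is diagonal and each row of $\Delta$ is orthogonal to the same row of $X$. The nonzero magnitudes of $X$ are at least one, so $|\Gamma_{pp}-1|\le\beta$ and $\|\Delta\|_\infty\le2M\beta$. By (8), $\Delta X^\top\in8M^2\beta\,\mathcal C$.

The matrix $A^*\Gamma$ is feasible in Algorithm 1. Put $H=\widehat A-A^*\Gamma$, so that $\|H\|\le4\mu_1\sqrt{r/d}$. First-order optimality and $\|A^*\|_F=\sqrt r$ give
$$\|HX\|_F^2\le\langle H,A^*\Delta X^\top\rangle\le80M^2\beta\sqrt{rsk}\,\|H\|_F+C\mu_1^2s^2r/d.$$

The rows of $X$ have norm at least $(1-o(1))\sqrt k$. Its columns have norm at most $M\sqrt s\le\sqrt{k/(1+\epsilon)}$. By Theorem 3.1, all but $Cs$ of its squared singular values are at least $c_\epsilon k$, where $c_\epsilon>0$ depends only on $\epsilon$. Hence
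$$\|HX\|_F^2\ge c_\epsilon k\big(\|H\|_F^2-Cs\|H\|^2\big).$$
Combining the last two displays and using $s/k=r/n$, we obtain
$$\frac1r\|H\|_F^2\le C(M,\epsilon)\,\frac rn\,\beta^2+C(M,\epsilon,\alpha)\,\mu_1^2\,\frac sd.$$
Since $\Gamma_{pp}\ge1/2$, we have $\operatorname{dist}(\widehat A_p,A_p^*)\le2\|H_p\|$, and the corollary follows. ∎
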